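# TIGHT PUSH BOUNDS FOR LOCAL AND BLIND VERSIONS OF THE UNSCALED GENERIC AUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generic auction algorithm of Bertsekas and Castañón may raise the prices of many nodes at once. We ask how many pushes this freedom can save on a network with $N$ nodes and $A$ arcs, when $\epsilon$ and the costs are held fixed. We prove three lower bounds, each for a whole class of versions, and match each to within a constant factor.

1. Suppose that price rises stay within distance $r\le (N-5)/4$ of the surplus, and that the starting admissible graph is acyclic but possibly nonempty. With costs and starting prices that are multiples of $\epsilon$, the best version needs $\Theta(N^2D/(r+1))$ pushes on sparse graphs in the worst case. Here $D=N+\beta/\epsilon$ is the parameter in the known $O(N^2D)$ bound.
2. Suppose that arbitrary sets may be raised, but a cost is learned only when its arc enters a push list. Then the best version, even if randomized, needs $\Theta(NA)$ nonsaturating pushes in the worst case. The lower bound uses exponentially large capacities.
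3. The best deterministic version of this second kind needs $\Theta(kN)$ pushes for $k\ge2$ node-disjoint shortest paths. This holds already on acyclic graphs with $O(N+k^2)$ arcs and costs $O(k^2)$.

If neither distance nor information is restricted, $A$ pushes always suffice. The upper bounds count operations, not the work of choosing them.

## 1. INTRODUCTION

We consider the minimum cost flow problem on a directed graph with $N$ nodes and $A$ arcs:

$$\text{minimize }\sum_{(i,j)}a_{ij}x_{ij}\quad\text{subject to }\ b_{ij}\le x_{ij}\le c_{ij}\ \text{ for all arcs},\quad g_i=0\ \text{ for all nodes},$$

where

$$g_i=s_i-\sum_j x_{ij}+\sum_j x_{ji}$$

is the *surplus* of node $i$. All data are integer, and the problem is assumed feasible.

Auction methods move surplus along single arcs and raise node prices. The $\epsilon$-relaxation method [BeE88], [GoT90] raises one price at a time. Bertsekas and Castañón [BeC91] allowed any set of nodes with nonnegative surplus to be raised together, and called the resulting framework the generic algorithm. Their network auction algorithm is the special case that raises a node together with some of its neighbors.

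For fixed $\epsilon$ they bounded its running time by $O(N^2D)$. Here $D=N+\beta/\epsilon$, and $\beta$ measures the error in the starting prices. The same bound holds for $\epsilon$-relaxation, and in both cases nonsaturating pushes are the bottleneck. This leaves open how much some other choice of sets could gain.

The worst-case examples known to us concern particular algorithms. They include the primal-dual method [Zad73], $\epsilon$-relaxation [BeE88], several selection rules for max-flow [ChM89], and a matching auction [KNW26]. Closest to our question is [GoK97], where global price updates are shown to speed up a push-relabel algorithm for bipartite matching by a factor of order $\sqrt N$. Query models for matching [Nis19], [BBE22] do treat whole classes of algorithms, but they charge for information and not for changes of flow. Minimum cost flow can be solved in almost linear time for polynomially bounded data [CKL22], so our bounds describe the auction framework and not the problem itself.

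We study two restrictions of the framework.

A version has *radius* $r$ if it raises prices only within distance $r$ of the surplus. We show that radius $r$ improves the $O(N^2D)$ push bound on sparse graphs by a factor of order $r+1$, and by no more. In particular, the network auction algorithm can need $\Omega(N^3)$ pushes under every selection rule, with $A=N$ and $D=O(N)$. For max-flow, by contrast, a good selection rule gives $O(N^2\sqrt A)$ [ChM89]. Our example starts from an admissible graph that is acyclic but not empty. The analysis of [BeC91] extends to such starts, although its Assumption 4 excludes them.

A version is *blind* if it learns costs only through its prices and push lists. It may raise arbitrary sets and use unlimited memory and computation. Starting from zero flows and prices with $\epsilon<1/N$, we prove two lower bounds:

- Randomized blind versions need $\Omega(NA)$ pushes on networks with large capacities.
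- Deterministic blind versions need $\Omega(kN)$ pushes for the $k$ node-disjoint shortest path problem of [BeC91].

The second construction also gives $\Omega(n^{3/2})$ for assignment problems with $n$ persons and fewer than $4n$ arcs. These bounds can far exceed the number of arcs, so they do not follow from counting the costs that must be learned.

Section 2 defines the two classes, and Section 3 treats bounded radius. Section 4 treats blind versions on general networks, and shows that $A$ pushes suffice when both restrictions are lifted. Section 5 deals with disjoint paths and assignment.

## 2. BASIC OPERATIONS AND TWO CLASSES OF ALGORITHMS

We restate the operations of [BeC91] in residual form. An arc $(i,j)$ has two *directions*:

- $i\to j$, with length $a_{ij}$ and residual capacity $c_{ij}-x_{ij}$;
- $j\to i$, with length $-a_{ij}$ and residual capacity $x_{ij}-b_{ij}$.

A direction is *residual* if its residual capacity is positive. Fix $\epsilon>0$. Given prices $p$, the *slack* of a direction $e=u\to v$ of length $\ell_e$ is

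$$\sigma_e=\ell_e+\epsilon+p_v-p_u .$$

If $\bar e$ is the opposite direction, then

$$\sigma_e+\sigma_{\bar e}=2\epsilon. \tag{1}$$

The pair $(x,p)$ satisfies *$\epsilon$-CS* if $x$ respects the flow bounds and all residual directions have nonnegative slack. A residual direction with zero slack is *admissible*. These directions form the *admissible graph*, and those leaving a node form its push list. We write $R(v)$ for the set of nodes reachable from $v$ in the admissible graph, including $v$. A node with negative surplus is a *deficit node*.

There are two operations.

- A *push* sends an integer amount $\delta>0$ along an admissible direction $u\to v$. The amount is at most $g_u$ and at most the residual capacity. The push is *saturating* if it uses all the residual capacity.
- A *price rise* applies to a nonempty proper subset $I$ of the nodes that contains no deficit node. It adds to each price in $I$ the least slack of a residual direction leaving $I$, or zero if there is none.

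A *run* starts from an $\epsilon$-CS pair $(x^0,p^0)$ with integer flows, and applies these operations until all surpluses vanish. The final flow is optimal if $\epsilon<1/N$ [BeC91, Prop. 1]. A *version* is a rule for choosing the operations under which every run is finite.

Let $\beta$ be the least nonnegative number for which some feasible flow $x^*$ has the following property: every simple path $H$ that is residual for $x^*$, leading from $u$ to $v$, satisfies $p_u^0-p_v^0-\ell(H)\le\beta$. This is the quantity $\beta(p^0)$ of [BeC91]. We put $D=N+\beta/\epsilon$.

The following facts come from Sections 2 and 5 of [BeC91].

**Lemma 1:** In every run:

(a) $\epsilon$-CS is preserved, prices never fall, and no new deficit node appears. A deficit node has its starting price.

(b) A push makes no direction admissible. A rise of $I$ can make admissible only directions leaving $I$, and after a positive increment no admissible direction enters $I$. Hence an acyclic admissible graph stays acyclic.

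(c) Suppose that $I$ has positive total surplus, contains no deficit node, and is left by no admissible direction. Then $I$ can be raised, the increment is positive, and some direction leaving $I$ becomes admissible.

(d) If $g_i>0$, then $p_i-p_i^0\le(N-1)\epsilon+\beta$.

**Proof:** Parts (a) and (b) follow from the definitions and Eq. (1). For (c), feasibility implies that some residual direction leaves $I$.

For (d), decompose $x^*-x$ into paths and cycles. This gives a simple residual path $H$ from $i$ to a deficit node $t$, whose reverse is residual for $x^*$. Thus $p_i-p_t\le\ell(H)+(N-1)\epsilon$ and $p_t^0-p_i^0+\ell(H)\le\beta$. Add these inequalities and use $p_t=p_t^0$. **Q.E.D.**

**Definition 1:** A run has *radius* $r$ if, at every price rise, each raised node is within $r$ arcs of a node with positive surplus or of the node that made the latest push. Arc orientations are ignored in measuring distance. A version has radius $r$ if all its runs do.

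The $\epsilon$-relaxation method has radius 0. The network auction algorithm has radius 2. Indeed, it raises only a node $i$ and neighbors of $i$, at a time when $g_i>0$ or the latest push was made by $i$ or a neighbor of $i$.

**Definition 2:** The *history* of a run is the sequence of operations, flows, prices and admissible graphs so far. A version is *blind* if its next operation depends only on the graph, flow bounds, supplies, $\epsilon$ and the history. A randomized blind version may also use random bits.

An arc is *exposed* once one of its directions has been admissible. Its cost can then be read from the history. The $\epsilon$-relaxation and network auction algorithms are blind whenever their selection rules do not consult the costs, as in the sweep and FIFO implementations.

## 3. PRICE RISES OF BOUNDED RADIUS

### The Lower Bound

Surplus can circulate for a long time around an admissible cycle [BeE88], which is why the admissible graph is usually kept acyclic. Our example uses a cycle that always lacks exactly one admissible arc.

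**Proposition 1:** Let $r\ge0$, $L\ge4(r+1)$ and $B\ge L$ be integers, and let $\epsilon=1$. There is a problem with $N=A=L+1$ and one unit of supply with the following properties. Zero flows and prices satisfy $\epsilon$-CS, their admissible graph is acyclic, and $D\le3B$. From this start, every run of radius $r$ has at least

$$\frac{BL^2}{4(r+1)}\ \ge\ \frac{(N-1)^2D}{12(r+1)}$$

pushes.

**Proof:** Take a directed cycle on the nodes $0,1,\dots,L-1$, with flow ranges $[0,BL^2]$. The arc $(L-1,0)$ has cost $0$, and the other cycle arcs have cost $-1$. Add a node $t$ and an arc $(0,t)$ with cost $B$ and range $[0,1]$. Let $s_0=1$ and $s_t=-1$, with all other supplies zero.

The starting admissible graph is the path $0\to1\to\dots\to L-1$. The feasible flow that uses only $(0,t)$ shows that $\beta\le B+L-1$, so $D\le3B$.

Consider a run of radius $r$. We may assume that it has fewer than $BL^2$ pushes, so every forward direction of the cycle stays residual. The slacks of these directions are nonnegative integers with sum 1. Hence exactly one cycle arc has forward slack 1. Call it the *gap*, and let $y$ be its tail.

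By Eq. (1), no backward direction of the cycle is ever admissible. The single unit of surplus therefore moves only forward until it is pushed to $t$, which ends the run. Let $z$ be its position.

The latest push, if any, was made at $z-1$. So a raised node $v$ satisfies

$$v-z\in\{-r-1,\dots,r\}\pmod L. \tag{2}$$

In particular, a raised set is never the whole cycle. It also omits the deficit node $t$.

If the increment is positive, the only forward cycle direction leaving the raised set is the gap. The set is then an interval $\{y,y-1,\dots,y-m+1\}$, the increment is 1, and the new gap has tail $y-m$. Regard this rise as $m$ *raising steps*, each of which raises the current $y$ and replaces it by $y-1$. Regard each push on the cycle as one step, and ignore rises with zero increment.

Every step decreases $y-z$ by one modulo $L$. In $L$ consecutive steps this quantity takes every residue once. By Eq. (2), at most $2r+2$ of these steps are raising steps, so at least $L/2$ are pushes.

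The nodes are raised in the cyclic order $L-1,L-2,\dots,0$. Since $p_t=0$, the last push requires $p_0=B+1$, and hence at least $(B+1)L$ raising steps. Divide the steps into consecutive blocks of length $L$. The number of complete blocks is at least

$$\frac{(B+1)L}{2r+2}-1\ \ge\ \frac{BL}{2r+2},$$

and each contains at least $L/2$ pushes. **Q.E.D.**

The bound holds for every run, so neither randomization nor knowledge of the costs can avoid it.

The proof of [BeC91, Prop. 5] uses emptiness of the starting admissible graph only to obtain acyclicity and a compatible node list. It therefore applies to this example if the list starts in topological order. The resulting $O(N^2D)$ bound is attained.

### A Matching Algorithm

Assume that the admissible graph is acyclic, and let $h(v)$ be the number of arcs on a longest admissible path starting at $v$.

The following version works in rounds. Step 1 is the flow step of the primal-dual method [FoF62]. Step 2 raises prices with the help of single units of surplus, called *scouts*. Its bounded lookahead resembles Goldberg's partial augment-relabel technique (see [KiK12]).

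**Typical Round of the Radius-$r$ Algorithm**

**Step 1:** Find an integer maximum flow in the admissible graph from the nodes with positive surplus to the deficit nodes, limited by their surpluses and deficits. Among such flows choose one with the least sum of arc flows. Carry it out in topological order, with one push on each direction used.

**Step 2:** If every node with positive surplus has been raised in this round, end the round. Otherwise select one that has not, say $i$. If $h(i)\le r$, raise $R(i)$ and repeat Step 2. If $h(i)>r$, make one unit of the surplus of $i$ a scout and go to Step 3.

**Step 3:** Let $v$ be the position of the scout.

- If $R(v)$ contains a deficit node, push the scout along a shortest admissible path to such a node, and go to Step 2.
- Otherwise, push it along a longest admissible path until it is at a node $w$ with $h(w)\le r$, where possibly $w=v$. Raise $R(w)$ and repeat Step 3.

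**Proposition 2:** Suppose that the costs and starting prices are multiples of $\epsilon$, and that the starting admissible graph is acyclic. The algorithm above is blind and has radius $r$. It terminates after at most $ND$ price rises and at most

$$A(D+1)+\frac{2N^2D}{r+1}$$

pushes.

**Proof:** We first check that the operations are allowed. In Step 1, a node that remains in deficit sends no flow. Otherwise one unit could stop there, which would preserve the flow value and reduce the sum of arc flows. So every node that pushes has enough surplus when its turn comes.

After Step 1, no node with positive surplus can reach a deficit node. By Lemma 1(b), $R(i)$ can only shrink until $i$ is raised. So $R(i)$ contains no deficit node when $i$ is selected in Step 2.

Every raised set is therefore of the form $R(w)$, where $g_w>0$, $h(w)\le r$, and $R(w)$ contains no deficit node. Thus the radius is $r$. By Lemma 1(c) the increment is positive, and hence at least $\epsilon$. The rule uses only the history and the data allowed in Definition 2, so it is blind.

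Just before such a rise, one unit could legally be pushed from $w$ to any node of $R(w)$. So Lemma 1(d) bounds the price of each of these nodes. It follows that each node is raised at most $D$ times, and that the sizes of the raised sets sum to at most $ND$. In particular, every scout reaches a deficit node.

Neither Step 1 nor the complete trip of a scout creates a new node with positive surplus. A node with positive surplus at the end of a round has therefore been raised in every round so far. Hence there are at most $D+1$ rounds, and Step 1 accounts for at most $A(D+1)$ pushes.

Call the pushes made in one execution of Step 3 a *move*, if there are any. A move consists of fewer than $N$ pushes. A move that does not end at a deficit node ends at a node $w$ with $h(w)=r$, and is followed by a rise of at least $r+1$ nodes. There are thus at most $ND/(r+1)$ such moves.

The first move of every scout is of this kind, and only its last move is not. So there are at most $2ND/(r+1)$ moves in all. **Q.E.D.**

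For $A=O(N)$ and $r\le(N-5)/4$, Props. 1 and 2 agree to within a constant factor.

## 4. PRICE RISES ON ARBITRARY SETS

We now remove the restriction on distance. The remaining obstacle is that a blind version does not know where its surplus will be needed next.

### The Lower Bound

The construction uses a long path to multiply the cost of each wrong guess, a device familiar from [ChM89]. Randomization is handled by averaging, as in [Yao77].

**Proposition 3:** Let $q\ge h\ge1$ and $K=qh$. There is a network with $N=3q+h+1$ nodes, $A=2K+3q+h-1$ arcs, and supplies and flow bounds of magnitude at most $2^K$, with the following property. Let $\epsilon<1/N$, and start from zero flows and prices. For every randomized blind version, there are integer costs in $[0,K+1]$ for which the expected number of nonsaturating pushes is at least

$$K(q+1)/2\ \ge\ NA/48 .$$

**Proof:** The network has three parts.

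- A path $v_1,\dots,v_{3q}$, whose arcs have cost 0 and range $[-1,2^K]$.
- Nodes $z_1,\dots,z_h$, each joined to a node $t$ by an arc with cost 0 and range $[0,2^K]$.
- *Exit arcs* from each of the first $q$ and last $q$ path nodes to each of $z_1,\dots,z_h$.

Number the $K$ left exit arcs from 1 to $K$, and likewise the $K$ right exit arcs. Both arcs numbered $j$ have range $[0,2^{K-j}]$. An independent fair coin selects one of them, denoted $e_j$, to have cost $j$. The other has cost $K+1$. Node $v_1$ supplies $2^K-1$ units, and $t$ demands the same amount.

Only $t$ is ever in deficit, and it remains so until the run ends. It follows that the flow of each path arc and each arc $(z,t)$ lies in $[0,2^K-1]$. So every push on a path arc is nonsaturating, and $\epsilon$-CS gives

$$0\le p_z\le\epsilon,\qquad |p_{v_m}-p_{v_{m+1}}|\le\epsilon. \tag{3}$$

The flow of an exit arc $(v,z)$ never decreases. After a forward push we have $p_v\ge a_{vz}+\epsilon$, so a backward push would require $p_z\ge2\epsilon$.

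As long as $e_j$ is unsaturated, Eq. (3) and $\epsilon$-CS bound every price on the path by

$$j+(3q+1)\epsilon<j+1.$$

So no exit arc of cost greater than $j$ is exposed until after $e_j$ is saturated. The capacities of $e_1,\dots,e_K$ sum to the supply. Hence all these arcs become saturated, in this order.

Let $\tau_j$ be the moment just after $e_j$ is saturated, and let $\tau_0$ be the start. At time $\tau_j$ the arc $e_{j+1}$ is empty, and the total surplus on the path is $2^{K-j}-1$.

Fix the random bits of the version. We claim that the history up to $\tau_j$ depends only on the first $j$ coins. Compare two cost vectors that agree in these coins. They differ only on arcs whose cost exceeds $j$ in both, and these arcs are not exposed by time $\tau_j$ in either run. A direction that determines a price increment becomes admissible, so these arcs determine no increment. The two histories therefore agree, by induction on the operations.

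Now fix $j<K$ and one of the $q+1$ arcs $(v_m,v_{m+1})$ with $q\le m\le2q$. It divides the path into two sides. At time $\tau_j$, one side holds fewer than $2^{K-j-1}$ units, which is the capacity of $e_{j+1}$. Given the history, $e_{j+1}$ leaves that side with probability $1/2$.

In that event the side must receive flow between $\tau_j$ and $\tau_{j+1}$. Since exit flows never decrease, this requires a push on $(v_m,v_{m+1})$.

Summing over $j$ and $m$ gives an expectation of at least $K(q+1)/2$. The bound survives averaging over the random bits, so some outcome of the coins attains it. Finally, $N\le4(q+1)$ and $A\le6K$. **Q.E.D.**

As $h$ varies from 1 to $q$, the number of arcs ranges from order $N$ to order $N^2$. With $\epsilon=1/(N+1)$, these problems satisfy Assumptions 1–4 of [BeC91].

Blindness and large capacities are both unnecessary if every push is *exhaustive*, that is, as large as the surplus and residual capacity permit. Give the exit arcs capacity 1, let the supply be $K$, and replace $2^K$ by $K+1$ in the other ranges. Place $e_1,\dots,e_K$ alternately on the left and on the right. These arcs are again saturated in order. An exhaustive push on the path moves the whole surplus of its node, so the surplus on the path always sits at one node. Every such run therefore has at least $(K-1)(q+1)$ nonsaturating pushes.

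### A Matching Algorithm

**Proposition 4:** Consider any feasible problem, any $\epsilon>0$, and any starting $\epsilon$-CS pair with integer flows.

(a) Some run has at most $A$ pushes, of which at most $N-1$ are nonsaturating.

(b) There is a deterministic blind version that makes at most $(N-1)(A+1)$ nonsaturating pushes, at most $A(A+1)$ pushes in all, and $O(NA^2)$ price rises.

**Proof:** For (a), call every arc *known*. For (b), call the exposed arcs known. The run is divided into stages, and a new stage begins whenever a new arc becomes known. There is one stage in case (a), and there are at most $A+1$ in case (b).

At the start of a stage, consider the polytope of flows $f\ge0$ on the residual directions that respect the residual capacities and have net outflow $g_i$ at every node $i$. It is nonempty by feasibility. Choose an extreme point $f$ that lexicographically minimizes

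$$\Big(\sum_{e\text{ unknown}}f_e,\quad \sum_{e\text{ known}}(\ell_e+\epsilon)f_e,\quad \sum_e f_e\Big). \tag{4}$$

This choice uses only known costs. The flow $f$ is integer, and the directions on which it lies strictly between its bounds form a forest.

The support of $f$ has no directed cycle. If such a cycle contained an unknown arc, reducing its flow would lower the first term of (4). Otherwise, by $\epsilon$-CS, reducing its flow would not raise the second term, and it would lower the third. In particular, $f$ uses at most one direction of each arc.

Call $e$ *pending* if $f_e>0$ and no push has yet been made on $e$ in this stage. Call a node *ready* if no pending direction enters it. Call it a *source* if it is ready and some pending direction leaves it. While some direction is pending, the stage applies the following rule:

> If a pending direction $e$ leaving a ready node is admissible, push $f_e$ units on it. Otherwise, raise the set $I$ of all nodes $v$ such that $R(v)$ contains only ready nodes.

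The surplus of a node always equals its pending outflow minus its pending inflow. So ready nodes have nonnegative surplus, sources have positive surplus, and the pushes are allowed. By acyclicity, a source exists as long as some direction is pending. When none is pending, the run is complete.

We claim that $I$ contains a source whenever the rule calls for a rise. Suppose not. From a source, follow an admissible path to the first node that is not ready. From there, follow pending directions backward until a source is reached. Repeating this procedure yields a closed walk with two properties:

- Its forward directions are admissible and leave ready nodes. So they are known and not pending.
- Its backward steps use pending directions, which have nonnegative slack. Those that leave sources have positive slack.

Modify $f$ by a small amount $\eta$ along this walk. On each backward step, decrease the flow of the pending direction. On each forward direction $e$, decrease $f_{\bar e}$ if it is positive, and otherwise increase $f_e$. The increase is feasible because all of $f_e$ has already been pushed, $f_{\bar e}=0$, and $e$ is still residual. The modified flow lies in the polytope.

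If the walk uses an unknown arc, the first term of (4) decreases. Otherwise we compute the change in the second term from the current slacks, since prices cancel around a closed walk. A forward step contributes $0$ or $-2\epsilon\eta$, by Eq. (1). A backward step along $e$ contributes $-\sigma_e\eta\le0$, and at least one of these contributions is negative. Either case contradicts the choice of $f$, and the claim follows.

The set $I$ consists of ready nodes, and no admissible direction leaves it. By the claim, Lemma 1(c) applies. Each node outside $I$ has an admissible path to a node that is not ready. This path avoids $I$, so it survives the rise. Some node of $I$ acquires an admissible direction to the outside. Hence $I$ shrinks strictly, and a stage never has $N$ rises in a row.

A stage therefore has at most $A$ pushes, of which at most $N-1$ are nonsaturating, and $O(NA)$ rises. Both parts follow. **Q.E.D.**

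Thus $\Theta(NA)$ is the exact order of the number of nonsaturating pushes for the best blind version. On sparse graphs, the total number of pushes is $\Theta(N^2)$.

The bounds in (b) do not depend on $\epsilon$, the costs or the capacities. Part (a) shows that some restriction on the versions is necessary for any lower bound above $A$.

## 5. THE $k$ NODE-DISJOINT SHORTEST PATH PROBLEM

Here one seeks $k$ paths from $s$ to $t$ that share no other node and have least total cost. Following [BeC91], we split each node $v\ne s,t$ into $v^+$ and $v^-$, joined by an arc of cost zero. Each original arc $(u,v)$ becomes $(u^-,v^+)$, with $s$ and $t$ left unsplit. All ranges are $[0,1]$, and $k$ units are to be sent from $s$ to $t$. In this section $N$ counts the nodes before splitting.

With nonnegative costs and zero starting flows and prices, the primal-dual method gives a simple blind version. Raise $R(s)$ until it contains $t$, push one unit along a simple admissible path, and repeat. Each rise enlarges $R(s)$. So this version makes fewer than $2kN$ pushes and fewer than $2kN$ rises. We show that no deterministic blind version improves the order of its push count.

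**Proposition 5:** Let $k\ge2$ and $L\ge1$, and start from zero flows and prices.

(a) There is an acyclic graph with $N=2k(L+1)+2$ nodes and $N-2+2k^2$ arcs with the following property. For every $\epsilon<1/N$ and every deterministic blind version, some integer costs in $[0,2k^2]$ force at least

$$(k-1)(N-2k-2)\ \ge\ (k-1)(N-2)/2$$

pushes on the $k$ node-disjoint shortest path problem.

(b) There is an assignment graph with $n=k(L+1)$ persons, $n$ objects and $2kL+2k^2$ arcs with the following property. For every $\epsilon<1/(2n)$ and every deterministic blind version, some integer costs in $[0,2k^2]$ force at least $(k-1)(n-k)$ pushes.

Taking $L=k-1$ gives $\Omega(N^{3/2})$ pushes with fewer than $2N$ arcs in (a). In (b) it gives $\Omega(n^{3/2})$ pushes with fewer than $4n$ arcs.

### The Networks

Both networks consist of $k$ *switches* and $k$ *stations* $o_1,\dots,o_k$. Each switch has two *ports*, numbered 0 and 1. There is an *exit arc* from every port to every station. Exit arcs have cost at least 1, and all other arcs have cost zero.

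For (a), switch $i$ consists of a node $b_i$, an arc $(s,b_i)$, and two paths of $L$ arcs that start at $b_i$ and are otherwise disjoint. The ports are the ends of these paths. Each station has an arc to $t$. After splitting, a port means the second copy of its node, and a station means the first copy. We put $\lambda=4L$.

For (b), a switch consists of persons $u_0,\dots,u_L$ and objects $w_1,\dots,w_L$, with arcs $(u_{m-1},w_m)$ and $(u_m,w_m)$. The ports are $u_0$ and $u_L$, and the stations are objects. Persons have supply 1, objects have supply $-1$, and all ranges are $[0,1]$. We put $\lambda=2L$.

In both cases $\theta=(\lambda+2)\epsilon$ is less than 1. We write $\pi_j$ for the price of station $j$.

**Lemma 2:** At every point of every run:

(i) Suppose that an exit arc from port $u$ carries flow. Then no other exit arc of the same switch does, and the other port $u'$ satisfies $p_u\le p_{u'}+\lambda\epsilon$. The flows inside the switch are determined by $u$, and the patterns for the two ports differ on $\lambda$ arcs.

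(ii) A station with no inflow has price at most $2\epsilon$.

**Proof:** In network (a), only $t$ can be in deficit, and at most one unit enters a switch. If that unit leaves through $u$, the branch leading to $u$ is full, while the other branch and all other exit arcs of the switch are empty. Going back along the first branch and forward along the second gives a residual path from $u$ to $u'$. It has $4L$ directions of length zero, which proves (i).

A station with no inflow has a residual path to $t$ with two directions of length zero. Node $t$ is then in deficit, so $p_t=0$. This proves (ii).

In network (b), each person sends at most one unit. An object with no inflow is in deficit and has price zero, which proves (ii).

For (i), assume by symmetry that $u=u_0$. Then $p_{u_0}\ge1-\epsilon$. Suppose inductively that $u_1,\dots,u_{m-1}$ send their units to $w_1,\dots,w_{m-1}$. The path $u_0,w_1,u_1,\dots,w_m$ is then residual, so $p_{w_m}\ge1-2m\epsilon>0$. Hence $w_m$ has inflow, which can come only from $u_m$.

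Thus $u_m$ sends its unit to $w_m$ for every $m\ge1$. The path from $u_0$ to $u_L$ is then residual and has $2L$ directions of length zero, which proves (i). **Q.E.D.**

The costs depend on integers $d_{il}\in\{1,\dots,k\}$, for $1\le i\le k$ and $1\le l<k$. Put

$$\alpha_{ij}=1+2\sum_{l<j}d_{il}.$$

The arc to station $j$ from port $j \bmod 2$ of switch $i$ costs $\alpha_{ij}$. The arc from the other port costs $\alpha_{ij}+1$. All costs are at most $2k^2$.

Suppose that switch $i$ sends flow on $(u,o_j)$. By Lemma 2(i) and $\epsilon$-CS, every other exit arc $(v,o_l)$ of that switch satisfies

$$a_{uo_j}+\pi_j\le a_{vo_l}+\pi_l+\theta .$$

Taking $l=j$ shows that $u$ is port $j\bmod2$. If $j<k$, taking $l=j+1$ gives

$$\pi_j-\pi_{j+1}\le2d_{ij}+\theta. \tag{5}$$

### The Choice of Costs

Say that switch $i$ has *visited* station $l$ if it has sent flow there at some time. Let $m_l$ be the number of switches that have visited $l$. An array $d$ is *compatible* with a history if, for all $l<k$,

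- $d_{il}=m$ when $i$ was the $m$th switch to visit $l$;
- $d_{il}>m_l$ when $i$ has not visited $l$.

Compatible arrays always exist, and their set can only shrink as the history grows.

Call a history *ordered* if the first visits of each switch $i$ have been to stations $1,2,\dots,j(i)-1$, in this order, and it has visited no others. In that case an exit arc from switch $i$ to a station $j>j(i)$ is called *hidden*. An arc that is not hidden has the same cost for all compatible arrays.

**Lemma 3:** Suppose that a run with costs given by $d$ has produced an ordered history with which $d$ is compatible. Then no hidden arc has an admissible direction.

**Proof:** For every $l<k$ we have

$$\pi_l-\pi_{l+1}\le2m_l+\theta .$$

If station $l$ has inflow, this follows from Eq. (5) and compatibility. Otherwise it follows from Lemma 2(ii), since prices are nonnegative.

For $j(i)\le l<k$ we have $d_{il}\ge m_l+1$, and therefore

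$$\alpha_{i,l+1}+\pi_{l+1}\ \ge\ \alpha_{il}+\pi_l+2-\theta\ >\ \alpha_{il}+\pi_l+1 .$$

So a hidden arc $(u,o_j)$ of switch $i$ has strictly larger forward slack than $(u,o_{j(i)})$. Both arcs are empty, and the slack of the second is nonnegative. Hence the hidden arc has positive forward slack, and its backward direction is not residual. **Q.E.D.**

**Proof of Proposition 5:** We show by induction on the number of operations that there is an ordered history which the version produces for every array compatible with it. This holds at the start, when the admissible graph is empty. Given such a history, blindness implies that the next operation is the same for all compatible arrays.

Suppose that this operation is a price rise. It creates no visit, so Lemma 3 applies to the resulting state for each compatible array. Hence no hidden arc determines the increment. All other arcs have the same costs for these arrays, so the increment and the new admissible graph are the same for all of them.

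Suppose that the operation is a push. By Lemma 3, its arc is not hidden. The only new visit it can create is that of some switch $i$ to station $j(i)$, so the history stays ordered. By Lemma 3 again, the new admissible graph is the same for all arrays that remain compatible. This completes the induction.

There are finitely many arrays, so one of them is compatible throughout. For that array the run is ordered and ends with a feasible flow. Each station then receives one unit, and these units come from different switches.

The switch that ends at station $j$ has visited stations $1,\dots,j$ in order. Consecutive stations are visited through different ports. By Lemma 2(i), at least $\lambda$ pushes occur inside the switch between two consecutive first visits. The run therefore has at least

$$\lambda\sum_{j=1}^k(j-1)=\frac{\lambda k(k-1)}2$$

pushes. This equals $(k-1)(N-2k-2)$ in case (a), and $(k-1)(n-k)$ in case (b). **Q.E.D.**

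### Additional Comments

All the lower bounds concern a fixed $\epsilon$ and fixed costs. They do not show that the scaled bounds of [BeC91] are tight. In fact, the scaling algorithm of [GaT89] solves the assignment problem with augmenting paths of total length $O(n\log n)$ per scale. On the sparse problems of Prop. 5(b), this amounts to $O(n\log^2n)$ flow changes. No deterministic blind choice of multinode price rises achieves the same saving without scaling.

The lower bounds are also running time bounds for implementations that perform pushes one at a time. The upper bounds count only pushes and price rises. In particular, the version in Prop. 4 solves an auxiliary flow problem at each stage, and it is not proposed as a fast method.

Two gaps remain. On dense graphs, the total number of pushes of the best blind version lies between order $NA$ and order $A^2$. We also do not know whether a bound like that of Prop. 5 holds for randomized versions.
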